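\documentclass[11pt,leqno]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newenvironment{aparts}
  {\begin{enumerate}[label=\theassumption.\arabic*,ref=\theassumption.\arabic*,
                     leftmargin=2.7em,topsep=0.3em,itemsep=0.2em]}
  {\end{enumerate}}

\newcommand{\ind}{\mathbb I}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\begin{document}

\title{A short proof of the central limit theorem for\\
multivariate extremes under random censoring}
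\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bladt (2026) estimates the joint tail of a componentwise right-censored random vector by
one Kaplan--Meier product limit per direction. He shows that the resulting surface is
uniformly consistent and asymptotically Gaussian, also when the margins are standardized
from the data. We give a short proof of both theorems, under the original assumptions and
in every dimension. The identity $1/Y=\sum_{k\geq Y}1/\{k(k+1)\}$, applied to the size of
the estimated risk set, turns the estimation error into a series of martingale residuals
with fixed weights. One envelope controls the response of a residual to a change of
direction, of time interval, or of standardization. A finite chaining argument then yields
linearization, tightness and plug-in stability in a single inequality. The main tools are
the inequalities of Doob and Rosenthal and Lindeberg's theorem.
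\end{abstract}

\section{Introduction}\label{sec:intro}

The largest losses are often the ones least completely recorded. When a flood exhausts
several coverages of the same insurance policy, the file shows the limits and not the
damage. The probability that all the losses are large together must then be inferred from
a few observations, many of which are only lower bounds.

In mathematical terms, each coordinate of a random vector $X$ is censored from the right by
the corresponding coordinate of an independent vector $C$. \citet{Bladt2026} standardizes
the margins and observes that, along any ray, the data form an ordinary censored sample.
The product limit of \citet{KaplanMeier1958} for that sample estimates a joint exceedance
probability. His main theorem is a functional central limit theorem, indexed by the
direction of the ray, which allows the standardization to be estimated. Our purpose is to
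give a simpler proof of it.

For a single censored sample, weak convergence goes back to \citet{BreslowCrowley1974}, the
martingale approach to \citet{Aalen1978} and \citet{Gill1980}, and the representation by
independent summands to \citet{LoSingh1986}. Censored samples that move with a parameter
were studied by \citet{LaiYing1988} in regression, and \citet{DaiFu2012} reduced bivariate
survival data to rays. In the extreme-value setting three difficulties occur together.
Each direction has its own filtration. The risk set runs through all sizes between $n$ and
the number of joint extremes. Finally, estimating the margins alters both the times and the
censoring indicators.

The proof in \citet{Bladt2026} takes these difficulties in turn. It first treats known
margins and truncates time away from zero. It proves a functional limit theorem for the
risk and failure processes by Vapnik--Chervonenkis (VC) theory, and expands the hazard
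estimator into two linear and two nonlinear terms. The truncation is removed by cutting the
remaining interval into layers and bounding every term on every layer. A separate stability
theory, with its own layer bounds, then covers estimated margins. The closest later work is
by \citet[Proposition~1]{Necir2026a} and \citet[Appendix~A]{Necir2026b}, who rederives the
limit for known thresholds under joint regular variation, on the way to weighted limits and
quantile surfaces. Those arguments also rest on VC classes and layers. Their hypotheses
differ from Bladt's, and they do not cover a general estimated standardization.

The present proof works with the estimated sample from the outset and has two ingredients.
The first is summation by parts in the \emph{size} of the risk set. Up to a negligible
term, the error of the logarithm of the product limit is $-\int d\widehat M/\widehat Y$,
where $\widehat Y$ counts the observations at risk and $\widehat M$ is the sum of their
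martingale residuals. Since $\widehat Y$ is an integer,
\begin{align}
 \int\frac{d\widehat M}{\widehat Y}
 =\sum_{k\geq1}\frac{\widehat M\{v:\widehat Y(v)\leq k\}}{k(k+1)} .
 \label{idea}
\end{align}
The weights depend neither on the data nor on the direction. The $k$th numerator involves
about $k$ observations, so its fluctuations are of order $\sqrt k$, which is summable
against the weights. The second ingredient is that a change of direction and a change of
standardization act on an observation in the same way: both multiply its coordinates by
factors close to one. A single envelope therefore controls both. Truncation of the
estimator, nonlinear remainders, VC theory and the separate stability analysis are then no
longer needed.

Several parts of the argument are borrowed. From \citet{Bladt2026} we take the directional
reduction, the comparison of estimated with true coordinates, the treatment of changing
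indicators through near-ties, the passage from the product limit to the hazard, and the
identification of the limit measure. All are proved again below. Lemma~\ref{lem:risk} is a
directional form of a ratio limit theorem of \citet{Wellner1978}. The chaining is
Kolmogorov's, and closing the chain with an envelope is the usual bracketing device; see
\citet{AndrewsPollard1994} for a version based on moment inequalities. Summation by parts
is of course classical. The contribution is the use of \eqref{idea} and the common envelope
to reduce the theorem to one estimate.

Section~\ref{sec:setup} recalls the estimator and the assumptions.
Section~\ref{sec:results} states the two theorems and the estimate behind them, and
Section~\ref{sec:discussion} comments on the method. Complete proofs are in
Appendix~\ref{sec:proofs}.

\section{Setup, estimator, and conditions}\label{sec:setup}

The model, the estimator and the assumptions are those of \citet{Bladt2026}, whose
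numbering of assumptions and theorems we keep.

\subsection{Construction of the estimator}

Let $X$ and $C$ be independent random vectors in $(0,\infty)^d$, $d\geq2$, and let
$(X_i,C_i)$, $i\leq n$, be independent copies of the pair. The data consist of
$Z_i^{(j)}=X_i^{(j)}\wedge C_i^{(j)}$ and
$\delta_i^{(j)}=\ind\{X_i^{(j)}\leq C_i^{(j)}\}$. Symbols without the index $i$ refer to
the generic pair $(X,C)$, and dependence on $n$ is often left implicit.

The margins are standardized by deterministic, continuous, strictly increasing maps
$\psi_{j,n}:(0,\infty)\to(0,\infty)$. For a direction $q\in(0,\infty)^d$ put
\begin{align*}
 T(q)&=\min_j\frac{\psi_{j,n}(X^{(j)})}{q_j},& p_n(q)&=\P\{T(q)>1\},\\
 D(q)&=\min_j\frac{\psi_{j,n}(C^{(j)})}{q_j},& c_n(q)&=\P\{D(q)>1\}.
\end{align*}
The reduced time and its mark are
\begin{align}
 W(q)=\min_jA^{(j)}(q),\qquad
 \Delta(q)=\max\{\delta^{(j)}:A^{(j)}(q)=W(q)\},
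 \label{WDelta}
\end{align}
where $A^{(j)}(q)=\psi_{j,n}(Z^{(j)})/q_j$. They satisfy
\begin{align}
 W(q)=T(q)\wedge D(q),\qquad \Delta(q)=\ind\{T(q)\leq D(q)\}.
 \label{reduction}
\end{align}
The first identity exchanges two minima. The second holds because $T(q)=W(q)$ exactly when
an uncensored coordinate attains the minimum in \eqref{WDelta}.

Let $\widehat\psi_{j,n}$ be nondecreasing estimators of $\psi_{j,n}$, injective on
$\{Z_i^{(j)}:\delta_i^{(j)}=1\}$. Using them in place of $\psi_{j,n}$ gives
$\widehat A_i^{(j)}(q)$ and, by \eqref{WDelta}, $\widehat W_i(q)$ and
$\widehat\Delta_i(q)$. With
\begin{align*}
 \widehat Y_q(v)=\#\{i:\widehat W_i(q)\geq v\},\qquad
 \widehat N_q(B)=\#\{i:\widehat W_i(q)\in B,\ \widehat\Delta_i(q)=1\},
\end{align*}
and $\one=(1,\ldots,1)$, the estimators are
\begin{align*}
 \widehat p_n(q)=\prod_{0<v\leq1}\Bigl\{1-\frac{\widehat N_q(\{v\})}{\widehat Y_q(v)}\Bigr\},
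 \qquad
 \widehat F_n^\circ(q)=\frac{\widehat p_n(q)}{\widehat p_n(\one)} .
\end{align*}
Only atoms of $\widehat N_q$ enter the product, and $\widehat F_n^\circ=0$ when
$\widehat p_n(\one)=0$. Directions range over $K=[1,T_0]^d$ for a fixed $T_0>1$.

\subsection{Regularity conditions}

\begin{assumption}[Standardized laws]\label{ass:structure}\leavevmode
\begin{aparts}
\item\label{a:margins} Every coordinate of $X$ and of $C$ has a continuous distribution
function.
\item\label{a:FG} Locally uniformly on $(0,\infty)^d$, $p_n/p_n(\one)\to F^\circ$ and
$c_n/c_n(\one)\to G^\circ$. Both limits are continuous and strictly positive, and tend to
zero when any one coordinate tends to infinity.
\item\label{a:rate} $r_n:=\{np_n(\one)c_n(\one)\}^{1/2}\to\infty$.
\item\label{a:radial} For some $\rho>0$ and all large $n$,
\begin{align*}
 p_n(vq)c_n(vq)\leq a^\rho\,p_n(avq)c_n(avq),
 \qquad q\in[1/4,16T_0]^d,\quad 0<v\leq av\leq16 .
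\end{align*}
\end{aparts}
\end{assumption}

\begin{assumption}[Accuracy of the standardization]\label{ass:plugin}\leavevmode
\begin{aparts}
\item\label{a:plugin} For a deterministic sequence $0<\eta_n\downarrow0$, the event
\begin{align*}
 \Omega_n=\Bigl\{\max_j\ \sup_{x:\,\psi_{j,n}(x)\leq16T_0}
 \bigl|\widehat\psi_{j,n}(x)/\psi_{j,n}(x)-1\bigr|\leq\eta_n\Bigr\}
\end{align*}
has probability tending to one.
\item\label{a:plugincons} $\eta_n\log(n/r_n^2)\to0$.
\item\label{a:pluginnorm} $r_n\eta_n\log(n/r_n^2)\to0$.
\end{aparts}
\end{assumption}

\begin{remark}
Each supremum in Assumption~\ref{a:plugin} is understood to be over a nonempty set, since
otherwise nothing would be assumed about $\widehat\psi_{j,n}$. The same reading is used in
\citet[Section~S4]{Bladt2026}. Probabilities are outer probabilities where necessary.
\end{remark}

\section{Main results}\label{sec:results}

Write $\beta_n=\eta_n\log(en/r_n^2)$. We state the consistency theorem together with the
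rate that the proof provides.

\begin{theorem}\label{thm:consistency}
Under Assumptions~\ref{ass:structure} and~\ref{a:plugin},
$\sup_K|\log(\widehat p_n/p_n)|=O_\P(r_n^{-1}+\beta_n)$. If Assumption~\ref{a:plugincons}
holds as well, then $\sup_K|\widehat F_n^\circ-F^\circ|\to0$ in probability.
\end{theorem}

For the limit law, put $H(v;q)=F^\circ(vq)G^\circ(vq)$ and
$H_1(dv;q)=G^\circ(vq)\{-dF^\circ(vq)\}$.

\begin{assumption}[Conditions for the limit law]\label{ass:wc}
For every compact $K'\subset(0,\infty)^d$:
\begin{aparts}
\item\label{a:divergence} $\inf_{q\in K'}H(v;q)\to\infty$ as $v\downarrow0$;
\item\label{a:bias} $r_n\sup_{K'}|p_n/p_n(\one)-F^\circ|\to0$.
\end{aparts}
\end{assumption}

Let $\mu^X$ and $\mu^C$ be the measures on $(0,\infty)^d$ with survival functions $F^\circ$
and $G^\circ$, and let $\nu=\mu^X\otimes\mu^C$. At a point $(x,c)$ set
$T(q)=\min_jx_j/q_j$ and $D(q)=\min_jc_j/q_j$, define $W(q)$ and $\Delta(q)$ by
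\eqref{reduction}, and put
\begin{align*}
 \xi_q=\int_{(0,W(q)\wedge1]}\frac{H_1(dv;q)}{H(v;q)^2}
 -\frac{\Delta(q)\ind\{W(q)\leq1\}}{H(W(q);q)} .
\end{align*}
Bladt works with the image of $\nu$ under the map from $(x,c)$ to the coordinatewise minima
and indicators. As $\xi_q$ factors through that map, the covariance below is the same as
his.

\begin{theorem}[\citealp{Bladt2026}]\label{thm:normality}
Under Assumptions~\ref{ass:structure}, \ref{ass:plugin} and~\ref{ass:wc},
\begin{align*}
 r_n(\widehat F_n^\circ-F^\circ)\leadsto F^\circ\mathbb G\qquad\text{in }\ell^\infty(K),
\end{align*}
where $\mathbb G$ is centered Gaussian with
$\E[\mathbb G(q)\mathbb G(q')]=\nu\{(\xi_q-\xi_{\one})(\xi_{q'}-\xi_{\one})\}$.
\end{theorem}

Both theorems come from one estimate. Denote the expected size of the risk set and the
hazard measure of $T(q)$ by
\begin{align*}
 y_q(v)=np_n(vq)c_n(vq),\qquad \Lambda_q(dv)=-d\log p_n(vq).
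\end{align*}
For Borel sets $J\subset(0,1]$ define the martingale residual of one observation, and the
sum of these over the sample, by
\begin{align}
 m_q(J)=\Delta(q)\ind\{W(q)\in J\}-\Lambda_q\bigl(J\cap(0,W(q)]\bigr),\qquad
 M_q(J)=\sum_{i=1}^nm_{i,q}(J).
 \label{residual}
\end{align}
The linear term is the following sum of independent variables:
\begin{align*}
 L_n(q)=-\int_{(0,1]}\frac{M_q(dv)}{\lceil y_q(v)\rceil}.
\end{align*}
For positive numbers write $a\approx_\eps b$ if $e^{-\eps}\leq a/b\leq e^\eps$. For vectors
this is required in every coordinate.

\begin{proposition}\label{prop:key}
Under Assumptions~\ref{ass:structure} and~\ref{a:plugin} there are constants $h_0,C_0>0$
with the following property. For every fixed $h\in(0,h_0]$ there are random variables
$R_n\geq0$ with $\E R_n\leq C_0(h^{1/4}r_n^{-1}+\beta_n)$ such that, with probability
tending to one,
\begin{align*}
 \Bigl|\log\frac{\widehat p_n(q)}{p_n(q)}-L_n(q')\Bigr|\leq R_n
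 \qquad\text{for all }q,q'\in K\text{ with }q\approx_hq' .
\end{align*}
\end{proposition}

\begin{remark}
Taking $q'=q$ linearizes the estimator, and letting $q'$ vary gives the equicontinuity of
the linear term. Since $L_n$ does not involve $\widehat\psi_{j,n}$, the same inequality
bounds the effect of estimating the margins.
\end{remark}

\section{Discussion and outlook}\label{sec:discussion}

In \eqref{idea} the random denominator survives only as the random endpoint of a time
interval. That endpoint becomes one more index in the chaining, which is why no expansion
of $1/\widehat Y$ is needed. All we use about the risk set is that its ratio to $y_q$ tends
to one, with no rate and no limit law. Assumption~\ref{ass:wc} plays no part in
Proposition~\ref{prop:key}, and the dimension affects only the constants.

The series also shows where the logarithm in Assumption~\ref{ass:plugin} comes from.
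Estimating the margins contributes $O\{\eta_n(k\wedge n)\}$ to our bound for the $k$th
numerator, and the weights turn this into a harmonic sum from about $r_n^2$ to $n$. The
bound ignores all cancellation between observations, and we do not claim that the logarithm
is necessary. For the same reason, the method does not identify the additional limit term
that can appear when Assumption~\ref{a:pluginnorm} fails, a question raised by
\citet{Bladt2026}.

\appendix

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Preliminaries}

Assumptions~\ref{ass:structure} and~\ref{a:plugin} are in force, and $n$ is large. Put
$\kappa=H(2T_0;\one)/4$. Constants implied by $\lesssim$ depend only on $d$, $\rho$, $T_0$
and $\kappa$. Nets are taken with respect to the relation $\approx_\eps$.

By Assumption~\ref{a:margins} the independent variables $T(q)$ and $D(q)$ have no atoms.
Thus $y_q(v)=n\P\{W(q)\geq v\}$ is continuous, and $y_q(W(q))$ is uniform on $(0,n)$. By
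\eqref{reduction},
\begin{align*}
 \P\{W(q)\in dv,\ \Delta(q)=1\}=c_n(vq)\{-dp_n(vq)\}=\P\{W(q)\geq v\}\Lambda_q(dv),
\end{align*}
so $\E m_q(J)=0$ for every deterministic $J$. The monotonicity of $c_n$ and
Assumption~\ref{a:FG} give, for $q\in K$,
\begin{align}
 \Lambda_q(dv)\leq-d\log y_q(v),\qquad y_q(2)\geq2\kappa r_n^2 .
 \label{basic}
\end{align}

We need two comparisons. First, if $q,q'\in K$, $v\leq2$, $\eps\leq1$ and
$v'q'\approx_\eps vq$, then
\begin{align}
 p_n(v'q')\approx_{\rho\eps}p_n(vq),\qquad y_{q'}(v')\approx_{\rho\eps}y_q(v).
 \label{lipschitz}
\end{align}
Indeed, $v'q'$ lies coordinatewise between $e^{-\eps}vq$ and $e^\eps vq$, and the
inequality of Assumption~\ref{a:radial} also holds for $p_n$ alone because $c_n$ is
nonincreasing.

Second, on $\Omega_n$, for all $i,j$ and all $q'\approx_\eps q$ in $K$,
\begin{align}
 \widehat A_i^{(j)}(q')\wedge2\ \approx_{\eps+2\eta_n}\ A_i^{(j)}(q)\wedge2 .
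 \label{distortion}
\end{align}
If $\psi_{j,n}(Z_i^{(j)})\leq16T_0$, this follows from the definition of $\Omega_n$ once
$\eta_n\leq1/2$. Otherwise $\psi_{j,n}(x)=16T_0$ for some $x<Z_i^{(j)}$. Then
$\widehat\psi_{j,n}(Z_i^{(j)})\geq\widehat\psi_{j,n}(x)\geq8T_0$, and both sides equal $2$.

\begin{lemma}\label{lem:risk}
For every $h>0$, with probability tending to one, $\widehat Y_q(v)\approx_hy_q(v)$ for all
$q\in K$ and $v\in(0,1]$.
\end{lemma}

\begin{proof}
Let $Y_q(v)=\#\{i:W_i(q)\geq v\}$, and fix $\eps\in(0,1/6]$ with $(1+4\rho)\eps\leq h$. For
fixed $q$, the process $Y_q/y_q$ is a left-continuous martingale on $(0,2]$ with mean one.
Its terminal variance is at most $1/y_q(2)\to0$. By Doob's maximal inequality, with
probability tending to one, $Y_q\approx_\eps y_q$ on $(0,2]$ for every $q$ in a fixed
finite $\eps$-net of $K$.

Given $q'\in K$, choose $q\approx_\eps q'$ in the net. On $\Omega_n$, once
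$\eta_n\leq\eps$, \eqref{distortion} gives
\begin{align*}
 Y_q(e^{3\eps}v)\leq\widehat Y_{q'}(v)\leq Y_q(e^{-3\eps}v),\qquad v\leq1 .
\end{align*}
Hence $\widehat Y_{q'}(v)\approx_{(1+4\rho)\eps}y_{q'}(v)$ by \eqref{lipschitz}.
\end{proof}

The next lemma provides the envelope. It concerns the residual over the interval
\begin{align*}
 J_q(s)=\{v\in(0,1]:y_q(v)\leq s\},\qquad s>0,
\end{align*}
which may be empty. The bound is pathwise, so the primed objects may depend on the whole
sample.

\begin{lemma}\label{lem:envelope}
Let $q\in K$, $s>0$ and $0<\eps\leq1/4$. There is a measurable function $b=b(X,C)$ with
\begin{align*}
 0\leq b\lesssim1,\qquad n\E b\lesssim\eps(s\wedge n),
\end{align*}
and with the following property. Suppose that $q'\in K$, an interval $J'$ and numbers
$A'_1,\ldots,A'_d$ satisfy
\begin{align*}
 q'\approx_\eps q,\qquad J_q(se^{-\eps})\subset J'\subset J_q(se^\eps),\qquad
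 A'_j\wedge2\approx_\eps A^{(j)}(q)\wedge2\quad(j\leq d).
\end{align*}
Form $(W',\Delta')$ from the $A'_j$ and $\delta^{(j)}$ as in \eqref{WDelta}, and put
$m'=\Delta'\ind\{W'\in J'\}-\Lambda_{q'}(J'\cap(0,W'])$. Then $|m'-m_q(J_q(s))|\leq b$.
\end{lemma}

\begin{proof}
We drop the argument $q$ from $A^{(j)},W,\Delta,T,D$, and note that
$W'\wedge2\approx_\eps W\wedge2$. Put $J=J_q(s)$, $U=y_q(W)$, $\gamma=(\rho+1)\eps$, and
\begin{align*}
 \mathcal E=\{U\leq se^\gamma\},\qquad
 B=\{U\approx_\gamma s\}\cup\{W\approx_\eps1\}\cup\{T\approx_{2\eps}D,\ T\leq2\}.
\end{align*}
Thus $B$ says that $W$ is near an end of $J$, or that failure and censoring nearly tie. We
show that $b=\ind_{\mathcal E}(3\gamma+\ind_B)$ works.

\emph{Support.} If $m'\neq0$, then some $v\in J'$ satisfies $v\leq W'$. Hence
$W\geq e^{-\eps}v$, and $U\leq e^{\rho\eps}y_q(v)\leq se^\gamma$ by \eqref{lipschitz}. So
$m'$ vanishes off $\mathcal E$, as does its special case $m_q(J)$.

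\emph{The hazard term.} In $\Lambda_{q'}(J'\cap(0,W'])$ remove the primes one at a time.
Replacing $q'$ by $q$ costs at most $2\rho\eps$, by \eqref{lipschitz} at the two ends of
the interval. Replacing $W'$ by $W$ costs at most $\rho\eps$, again by \eqref{lipschitz}.
Replacing $J'$ by $J$ costs at most $\Lambda_q\{v\leq1:y_q(v)\approx_\eps s\}\leq2\eps$, by
\eqref{basic}. The total is at most $3\gamma$.

\emph{The counting term.} We claim that $\Delta'\ind\{W'\in J'\}=\Delta\ind\{W\in J\}$ on
$\mathcal E\setminus B$. If $W>e^\eps$, then $W'>1$ and both sides vanish. Otherwise
$W<e^{-\eps}$ and $U<se^{-\gamma}$. Then $W'<1$ and $y_q(W')<se^{-\eps}$, so $W\in J$ and
$W'\in J'$. Suppose that $\Delta\neq\Delta'$, and choose coordinates $j,l$ with
\begin{align*}
 (A^{(j)},\delta^{(j)})=(W,\Delta),\qquad (A'_l,\delta^{(l)})=(W',\Delta').
\end{align*}
Since $A^{(l)}\wedge2\leq e^\eps W'\leq e^{2\eps}W<2$, both $A^{(j)}$ and $A^{(l)}$ are at
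most $e^{2\eps}W$. One of them is uncensored and hence at least $T$. The other is censored
and hence at least $D$. Therefore $T\vee D\leq e^{2\eps}(T\wedge D)<2$, which is impossible
off $B$.

\emph{The mean.} We have $n\P(\mathcal E)=se^\gamma\wedge n\lesssim s\wedge n$, so it
remains to show that $\P(B\mid\mathcal E)\lesssim\eps$. Each of the first two events in $B$
confines $\log U$ to a fixed interval of length $2\gamma$, the second by \eqref{lipschitz}.
Given $\mathcal E$, the variable $U$ is uniform on $(0,se^\gamma\wedge n)$, so $\log U$ has
density at most one. These two events therefore contribute at most $4\gamma$.

For the third, write $\mathcal E=\{T\geq w,\ D\geq w\}$ with a constant $w\geq0$. Given
$\mathcal E$ and $D$, the event requires $T$ to lie in an interval $I\subset(0,2]$ of
logarithmic length at most $4\eps$. By independence and \eqref{lipschitz}, its conditional
probability is $\P(T\in I\mid T\geq w)\leq\Lambda_q(I)\leq4\rho\eps$.
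\end{proof}

Finally, the inequality of \citet{Rosenthal1970} states that, for independent centered
variables $V_i$ and $t\geq2$,
\begin{align*}
 \E\Bigl|\sum_iV_i\Bigr|^t\leq C_t\Bigl\{\Bigl(\sum_i\E V_i^2\Bigr)^{t/2}
 +\sum_i\E|V_i|^t\Bigr\},
\end{align*}
with $C_t$ depending only on $t$. Suppose that $|V_i|\lesssim1$ and
$\sum_i\E V_i^2\lesssim k\eps$, where $k\eps\geq1$, and take $t=8(d+1)$. Then
$\|\sum_iV_i\|_t\lesssim(k\eps)^{1/2}$. Any $N\lesssim\eps^{-2(d+1)}$ sums $S_1,\ldots,S_N$
of this kind therefore satisfy
\begin{align}
 \E\max_{j\leq N}|S_j|\leq N^{1/t}\max_{j\leq N}\|S_j\|_t\lesssim k^{1/2}\eps^{1/4}.
 \label{maximal}
\end{align}

\subsection{Proof of Proposition~\ref*{prop:key}}

\emph{Plan.} Step~1 writes the error and the linear term as series with the same weights.
Step~2 compares their $k$th terms, and Step~3 sums over $k$.

Let $h\leq h_0:=1/\{12(\rho+1)\}$. Let $\Omega_n'$ be the part of $\Omega_n$ on which the
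conclusion of Lemma~\ref{lem:risk} holds and $Z_1^{(j)},\ldots,Z_n^{(j)}$ are distinct for
each $j$. Then $\P(\Omega_n')\to1$, and all statements about the estimated sample below are
made on $\Omega_n'$. In particular, $\widehat Y_q(1)\geq\kappa r_n^2$ for all $q\in K$, by
\eqref{basic}.

\step{Step 1: the two series.}
If observation $i$ fails at $v$, then $\widehat\psi_{j,n}(Z_i^{(j)})=vq_j$ for some $j$
with $\delta_i^{(j)}=1$. By injectivity each $j$ accounts for at most one $i$, so
$\widehat N_q(\{v\})\leq d$. As $v$ runs over the atoms in $(0,1]$, the intervals
$(\widehat Y_q(v)-\widehat N_q(\{v\}),\widehat Y_q(v)]$ are disjoint. Since
$0\leq-\log(1-x)-x\leq x^2$ on $[0,1/2]$,
\begin{align*}
 0\leq-\log\widehat p_n(q)-\int_{(0,1]}\frac{d\widehat N_q}{\widehat Y_q}
 \leq d\sum_{v\leq1}\frac{\widehat N_q(\{v\})}{\widehat Y_q(v)^2}
 \leq d\int_{\kappa r_n^2-d}^\infty x^{-2}\,dx\lesssim r_n^{-2}.
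\end{align*}
Let $\widehat M_q(dv)=\widehat N_q(dv)-\widehat Y_q(v)\Lambda_q(dv)$, which is the sum in
\eqref{residual} with $(\widehat W_i,\widehat\Delta_i)$ in place of $(W_i,\Delta_i)$. Put
$\widehat J_q(k)=\{v\in(0,1]:\widehat Y_q(v)\leq k\}$. Now use
$\Lambda_q((0,1])=-\log p_n(q)$ and the identity
$1/\lceil y\rceil=\sum_{k\geq y}1/\{k(k+1)\}$, valid for $y>0$. Uniformly on $K$,
\begin{align}
 \log\frac{\widehat p_n(q)}{p_n(q)}
 =-\sum_k\frac{\widehat M_q(\widehat J_q(k))}{k(k+1)}+O(r_n^{-2}),\qquad
 L_n(q)=-\sum_k\frac{M_q(J_q(k))}{k(k+1)} .
 \label{series}
\end{align}
Both sums run over the integers $k\geq\kappa r_n^2$, the intervals being empty for smaller
$k$.

\step{Step 2: one term of the series.}
Take $n$ so large that $\eta_n\vee(\kappa r_n^2)^{-1}\leq h$, and fix $k\geq\kappa r_n^2$.
For $\theta=(q,s)$ in $\Theta=K\times[k/2,2k]$ write $M(\theta)=M_q(J_q(s))$. Put
$\eps_\ell=2^{-\ell}h$, and let $\ell_*\geq0$ be the last index with
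$\eps_\ell\geq\eta_n\vee k^{-1}$. Choose $\eps_\ell$-nets
$\Theta_0\subset\cdots\subset\Theta_{\ell_*}$ of $\Theta$ with
$|\Theta_\ell|\lesssim\eps_\ell^{-(d+1)}$. Let $b_{\ell,\theta}$ be the envelope of
Lemma~\ref{lem:envelope} at $\theta$, with $\eps=3(\rho+1)\eps_\ell\leq1/4$. Define
\begin{align*}
 \omega_\ell=\max_{\substack{\theta,\theta'\in\Theta_\ell\\
 \theta\approx_{3\eps_\ell}\theta'}}|M(\theta')-M(\theta)|,\qquad
 \Gamma=\max_{\theta\in\Theta_{\ell_*}}\sum_{i=1}^nb_{\ell_*,\theta}(X_i,C_i),\qquad
 R_{n,k}=2\Gamma+2\sum_{\ell=0}^{\ell_*}\omega_\ell .
\end{align*}

We first bound $\E R_{n,k}$. By \eqref{lipschitz}, for $\eps\leq1$,
\begin{align}
 (q',s')\approx_\eps(q,s)\quad\Longrightarrow\quad
 J_q(se^{-(\rho+1)\eps})\subset J_{q'}(s')\subset J_q(se^{(\rho+1)\eps}).
 \label{nested}
\end{align}
So if $\theta'\approx_{3\eps_\ell}\theta$ in $\Theta$, Lemma~\ref{lem:envelope} bounds the
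summands of $M(\theta')-M(\theta)$ in absolute value by $b_{\ell,\theta}(X_i,C_i)$. These
summands are independent and centered. Moreover
$n\E b_{\ell,\theta}^2\lesssim k\eps_\ell$ and $k\eps_\ell\geq1$. Applying \eqref{maximal}
to these increments, and to the sums in $\Gamma$ after centering, gives
\begin{align*}
 \E\omega_\ell\lesssim k^{1/2}\eps_\ell^{1/4},\qquad
 \E\Gamma\lesssim k^{1/2}\eps_{\ell_*}^{1/4}+\eps_{\ell_*}(k\wedge n).
\end{align*}
Since $\eps_{\ell_*}\leq2\eta_n+2/k$ and $1\leq k^{1/2}h^{1/4}$, it follows that
\begin{align}
 \E R_{n,k}\lesssim k^{1/2}h^{1/4}+\eta_n(k\wedge n).
 \label{meanRk}
\end{align}

Next we show that
\begin{align}
 \bigl|\widehat M_q(\widehat J_q(k))-M(q',k)\bigr|\leq R_{n,k}
 \qquad\text{for all }q\approx_hq'\text{ in }K .
 \label{termwise}
\end{align}
Lemma~\ref{lem:risk} gives $J_q(ke^{-h})\subset\widehat J_q(k)\subset J_q(ke^h)$. Hence
$\widehat s=\sup\{s\leq ke^h:J_q(s)\subset\widehat J_q(k)\}$ satisfies
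$\widehat s\approx_hk$. All these intervals are final segments of $(0,1]$, so they are
totally ordered by inclusion, and
\begin{align}
 J_q(\widehat se^{-\eps_{\ell_*}})\subset\widehat J_q(k)\subset
 J_q(\widehat se^{\eps_{\ell_*}}).
 \label{squeeze}
\end{align}
For each $\ell\leq\ell_*$ choose $\theta_\ell,\theta_\ell'\in\Theta_\ell$ with
$\theta_\ell\approx_{\eps_\ell}(q,\widehat s)$ and $\theta_\ell'\approx_{\eps_\ell}(q',k)$.

Apply Lemma~\ref{lem:envelope} at $\theta_{\ell_*}$ to each observation, with the direction
$q$, the interval $\widehat J_q(k)$ and the numbers $\widehat A_i^{(j)}(q)$ as the primed
objects. The condition on the interval follows from \eqref{squeeze} and from \eqref{nested}
with $\eps=2\eps_{\ell_*}$. The condition on the numbers follows from \eqref{distortion},
because $\eta_n\leq\eps_{\ell_*}$. This gives the first of the bounds
\begin{align*}
 \bigl|\widehat M_q(\widehat J_q(k))-M(\theta_{\ell_*})\bigr|\leq\Gamma,\qquad
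 \bigl|M(q',k)-M(\theta'_{\ell_*})\bigr|\leq\Gamma ,
\end{align*}
and the second is a case of the bound noted after \eqref{nested}. Finally,
$\theta_\ell\approx_{3\eps_\ell}\theta_{\ell-1}$ for $\ell\geq1$, so
$|M(\theta_\ell)-M(\theta_{\ell-1})|\leq\omega_\ell$, and likewise with primes. Also
$\theta_0\approx_{3h}\theta_0'$, so $|M(\theta_0)-M(\theta_0')|\leq\omega_0$. Adding these
bounds proves \eqref{termwise}.

\step{Step 3: summation.}
By \eqref{series} and \eqref{termwise}, the inequality of the proposition holds on
$\Omega_n'$ with $R_n$ equal to $\sum_kR_{n,k}/k^2$ plus a constant multiple of $r_n^{-2}$.
By \eqref{meanRk}, once $r_n^{-1}\leq h^{1/4}$,
\begin{align*}
 \E R_n\lesssim r_n^{-2}+h^{1/4}\sum_{k\geq\kappa r_n^2}k^{-3/2}
 +\eta_n\sum_{k\geq\kappa r_n^2}\frac{k\wedge n}{k^2}
 \lesssim\frac{h^{1/4}}{r_n}+\eta_n\log\frac{en}{r_n^2}.
\end{align*}
For the finitely many $n$ excluded along the way, take $R_n=0$. \qed

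\subsection{Proof of Theorem~\ref*{thm:consistency}}

Let $\mu_n^X$ and $\mu_n^C$ be the laws of $(\psi_{j,n}(X^{(j)}))_j$ and
$(\psi_{j,n}(C^{(j)}))_j$, divided by $p_n(\one)$ and $c_n(\one)$ respectively. Put
$\nu_n=\mu_n^X\otimes\mu_n^C$, so that $\nu_n(f)=nr_n^{-2}\E f$. By Assumption~\ref{a:FG},
\begin{align*}
 H_n(v;q):=\nu_n\{W(q)\geq v\}=y_q(v)/r_n^2\longrightarrow H(v;q)
\end{align*}
locally uniformly. With $g_{n,q}=r_n^2/\lceil y_q\rceil$, the variable $r_n^2L_n(q)$ is a
sum of $n$ independent copies of the centered variable
\begin{align*}
 \xi_{n,q}=\int_{(0,W(q)\wedge1]}g_{n,q}\,d\Lambda_q
 -\Delta(q)\ind\{W(q)\leq1\}\,g_{n,q}(W(q)).
\end{align*}
We have $g_{n,q}\leq1/H_n$, and $g_{n,q}\,d\Lambda_q\leq d(1/H_n)$ by \eqref{basic}. So
$\xi_{n,q}$ is the difference of two numbers in $[0,1/H_n(W(q)\wedge1;q)]$. For
$\tau\in(0,1]$ it follows that
\begin{align}
 |\xi_{n,q}|\leq\frac1{H_n(1;q)},\qquad
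 \nu_n\bigl(\xi_{n,q}^2\ind\{W(q)<\tau\}\bigr)
 \leq\int_{(0,\tau)}\frac{-dH_n(v;q)}{H_n(v;q)^2}\leq\frac1{H_n(\tau;q)}.
 \label{scorebounds}
\end{align}
In particular $r_n^2\E L_n(q)^2=\nu_n(\xi_{n,q}^2)\leq2/H_n(1;q)\lesssim1$, so
$L_n(q)=O_\P(r_n^{-1})$ for each $q\in K$.

Now apply Proposition~\ref{prop:key} with $h=h_0$ and with $q'$ in a fixed finite $h_0$-net
of $K$. This gives the stated rate. Under Assumption~\ref{a:plugincons} the rate tends to
zero, and consistency follows from the uniform convergence of $p_n/p_n(\one)$ to $F^\circ$
on $K$. \qed

\subsection{Proof of Theorem~\ref*{thm:normality}}

\emph{Plan.} We use the basic criterion for weak convergence. A sequence of bounded
processes on $K$ converges weakly in $\ell^\infty(K)$ to a tight limit if it is
asymptotically uniformly equicontinuous in probability and its finite-dimensional
distributions converge \citep[Theorems~1.5.4 and~1.5.7]{vanderVaartWellner1996}. Steps~1
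and~2 verify these two conditions for $r_nL_n$, and Step~3 returns to the estimator.

\step{Step 1: linearization and equicontinuity.}
Since $n/r_n^2\geq H_n(v;\one)$ for every $v$, Assumption~\ref{a:divergence} forces
$n/r_n^2\to\infty$. Assumption~\ref{a:pluginnorm} therefore gives $r_n\beta_n\to0$. On the
event of Proposition~\ref{prop:key},
\begin{align*}
 \sup_K\bigl|\log(\widehat p_n/p_n)-L_n\bigr|\leq R_n,\qquad
 \sup_{q\approx_hq'}|L_n(q)-L_n(q')|\leq2R_n .
\end{align*}
By Markov's inequality, $\limsup_n\P(r_nR_n>a)\leq C_0h^{1/4}/a$ for every $a>0$. Letting
$h\downarrow0$ shows that $r_nL_n$ is asymptotically uniformly equicontinuous, and that
\begin{align}
 r_n\sup_K\bigl|\log(\widehat p_n/p_n)-L_n\bigr|\overset{\P}{\longrightarrow}0 .
 \label{linear}
\end{align}

\step{Step 2: finite-dimensional distributions.}
The summands $\xi_{n,q}/r_n$ of $r_nL_n(q)$ are centered, and they tend to zero uniformly
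by \eqref{scorebounds}. By Lindeberg's theorem it suffices to prove, for fixed $q,q'\in K$,
the deterministic statement
\begin{align}
 \nu_n(\xi_{n,q}\xi_{n,q'})\longrightarrow\nu(\xi_q\xi_{q'}).
 \label{covariance}
\end{align}
Note that $H_1(dv;q)/H(v;q)=-d\log F^\circ(vq)\leq-d\log H(v;q)$. So the derivation of
\eqref{scorebounds} applies equally to $\xi_q$, $\nu$ and $H$.

First, $\xi_{n,q}\to\xi_q$ uniformly on $(0,\infty)^{2d}$. Indeed, the times $v\leq\tau$
contribute at most $1/H_n(\tau;q)$ to $|\xi_{n,q}|$ and at most $1/H(\tau;q)$ to $|\xi_q|$.
By Assumption~\ref{a:divergence} both bounds are small if $\tau$ is small and $n$ is large.
Uniformly for $v\in[\tau,1]$,
\begin{align*}
 g_{n,q}(v)\to\frac1{H(v;q)},\qquad
 \Lambda_q((\tau,v])\to\log\frac{F^\circ(\tau q)}{F^\circ(vq)} .
\end{align*}
As $1/H$ is continuous and monotone in $v$, integration by parts shows that the remaining
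contributions converge uniformly.

Second, $\nu_n\to\nu$ weakly on $Q_\tau=[\tau,\infty)^{2d}$. Indeed, the restriction of
$\mu_n^X$ to $[\tau,\infty)^d$ has survival function $p_n(x\vee\tau\one)/p_n(\one)$. This
converges to $F^\circ(x\vee\tau\one)$, which is continuous and vanishes as any coordinate
tends to infinity. The restrictions are thus tight and converge weakly to that of $\mu^X$.
The same holds for $\mu_n^C$, and hence for the products.

The bounded function $\xi_q$ is continuous off $\{W(q)=1\}\cup\{T(q)=D(q)\}$. The first set
is $\nu$-null because $H$ is continuous. The second is $\nu$-null by Fubini's theorem,
because the continuity of $F^\circ$ gives $\mu^X\{T(q)=v\}=0$ for every $v$. Therefore
\eqref{covariance} holds when both integrals are restricted to $Q_\tau$.

Off $Q_\tau$ we have $W(q)\vee W(q')\leq W(\one)<\tau$. By \eqref{scorebounds} and the
Cauchy--Schwarz inequality, the two omitted integrals are at most
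$\{H(\tau;q)H(\tau;q')\}^{-1/2}+o(1)$ in absolute value. Letting $\tau\downarrow0$ proves
\eqref{covariance}.

\step{Step 3: the ratio.}
By Steps~1 and~2, $r_nL_n$ converges weakly in $\ell^\infty(K)$ to a tight centered
Gaussian process with covariance $\nu(\xi_q\xi_{q'})$. By \eqref{linear},
Assumption~\ref{a:bias} and $\inf_KF^\circ>0$,
\begin{align*}
 r_n\log(\widehat F_n^\circ/F^\circ)=r_n\{L_n-L_n(\one)\}+o_\P(1)\leadsto\mathbb G .
\end{align*}
Since $e^x-1=x+O(x^2)$ near zero, we have uniformly on $K$
\begin{align*}
 r_n(\widehat F_n^\circ-F^\circ)
 =F^\circ\,r_n\log(\widehat F_n^\circ/F^\circ)+O_\P(r_n^{-1}),
\end{align*}
and the right-hand side converges weakly to $F^\circ\mathbb G$. \qed

\end{document}
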